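# The Price of Not Forecasting: How Much Fill Events Reveal About Airline Seat Protection Levels

Claude

*Autonomous unpublished manuscript*

We ask how much statistical efficiency an airline loses by learning protection levels from fill events alone, as proposed by van Ryzin and McGill (2000). We consider one leg with $k+1$ fare classes, independent log-concave demands of comparable variance, comparably spaced fares of bounded ratio, and a binding capacity. Each of four standard methods loses revenue of order $1/n$ after $n$ flights, and we determine how the asymptotic constant grows with $k$. Relative to forecasting from uncensored demand, the averaged fill-event algorithm loses a factor of order $\log k$. Stochastic approximation on marginal seat values loses a factor of order $\sqrt k$, and sample average approximation a factor of order $k$. When demands have finite Fisher information, no fill-event rule whose operating levels converge to the optimum can remove the logarithm.

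(*Revenue Management*; *Fill Events*; *Stochastic Approximation*; *Asymptotic Efficiency*; *First-Passage Problems*)

## Introduction

An airline can set seat protection levels by forecasting demand in each fare class and then optimizing. Van Ryzin and McGill (2000) showed that both steps can be skipped. Their algorithm records which of $k$ nested *fill events* occurred on each flight and adjusts the levels until the frequencies satisfy the optimality conditions of Brumelle and McGill (1993). Since the events are nested, each flight is summarized by one integer.

With two fare classes this summary costs nothing. The optimal level is a quantile, and the first-order error of a sample quantile depends only on which side of the true quantile each observation fell. With many classes, one integer replaces $k$ demand figures, and one might expect to need about $k$ times as many flights. What is the actual price of not forecasting?

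We show that it is logarithmic. Suppose demands are independent and log-concave with standard deviations of order $\sigma$, the fare gaps are comparable, the ratio of the full fare $f_1$ to the lowest fare is bounded, and capacity binds (Assumptions A1–A3 below). For each method, $n$ times the revenue lost by the levels reported after $n$ flights has a limiting distribution. Its mean $L$ is as follows for large $k$.

| Method | Data used from each flight | Order of $L/(f_1\sigma\sqrt k)$ |
|---|---|---|
| Forecasting and optimization | all demands | $1$ |
| Fill events | one integer | $\log k$ |
| Marginal seat values | $k$ seat values | $\sqrt k$ |
| Sample average approximation | all demands | $k$ |

Every entry is both an upper and a lower bound. The third method is a continuous-demand, averaged version of the recursions of Kunnumkal and Topaloglu (2009) and Huh and Rusmevichientong (2014). The fourth maximizes revenue on past demand paths, the objective of simulation-based methods such as that of van Ryzin and Vulcano (2008). Thus the method that sees the least is more efficient than both by a power of $k$.

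Worst-case guarantees do not reveal this ranking. Agarwal et al. (2024) bound the regret for this problem by a quantity linear in the number of classes. Xie et al. (2024) obtain horizon-free errors of order $n^{-1/2}$ in the related inventory model. The closest work compares limiting distributions. Zhang et al. (2020) use a Hájek projection to show that empirical dynamic programming estimates an optimal inventory cost with less variance than sample averaging. Chen et al. (2026) give limit theorems for both methods over an infinite horizon, and Elmachtoub et al. (2023) rank estimation followed by optimization above sample averaging in well-specified models. To our knowledge, none of these determines how the gap grows with the number of stages, or considers fill events.

In §1 we state the model. In §2 we define the methods and find their asymptotic variances by standard arguments. The main work is in §3, where we estimate these variances in terms of $k$. In §4 we show that other fill-event rules cannot remove the logarithm and that censoring does not cause it. An example is given in §5, and §6 concludes.

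## 1. Notation, Model Assumptions, and Optimality Conditions

Classes $k+1,k,\ldots,1$ book in that order on a leg of capacity $c$, at fares $0<f_{k+1}<\cdots<f_1$. Put $r_i=f_i/f_1$ and $q_i=r_i-r_{i+1}$. Class $i$ has demand $X_i\ge0$, and $S_i=X_1+\cdots+X_i$. Seats are continuous, and successive flights are independent and identically distributed.

For protection levels $\theta\in\mathbb R^k$, set $\theta_0=0$, $\theta_{k+1}=c$, and $W_i=S_i-\theta_i$, so that $W_0=0$. Define
$$B_{mi}=\{W_l\ge W_i,\ m\le l\le i\},\qquad D_{ji}=\{W_l>W_j,\ j<l\le i\},\qquad \mathcal E_{mi}=B_{mi}\setminus B_{m-1,i}.$$
The fill events are $A_i=D_{0i}$. They are encoded by $\tau$, the first $i\le k$ for which $A_i$ fails ($\tau=k+1$ if none does). Brumelle and McGill (1993) show that the optimal levels $\theta^*$ solve
$$P(A_i)=r_{i+1},\qquad i=1,\ldots,k.\tag{1}$$
We always make the following assumptions.

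A1) *The demands are independent and have densities. For $j\le k$, the density $p_j$ of $X_j$ is log-concave with unbounded support.*

A2) *$c>\theta_k^*$ and $P(X_{k+1}>c-\theta_k^*)>0$.*

At $\theta^*$, define
$$\tilde\phi_m(y)=P(A_{m-1},S_m\le y),\qquad \phi_m(y)=P(A_m,S_m\le y).$$
Then $\phi_0(y)=\mathbf 1(y\ge0)$ and
$$\tilde\phi_m(y)=E\phi_{m-1}(y-X_m),\qquad \phi_m=(\tilde\phi_m-q_m)^+,\qquad \tilde\phi_m(\theta_m^*)=q_m.\tag{2}$$
For $m\ge1$, let $\rho_m$ be the right derivative of $\phi_m$, and let $g_m=\rho_m(\theta_m^*)$. Convolution and truncation preserve log-concavity (Prékopa 1973), so $\tilde\phi_m'$ and $\rho_m$ are log-concave. Hence (1) has a unique solution, $0<\theta_1^*<\cdots<\theta_k^*$, and $g_m>0$.

Unless an argument $\theta$ is shown, the probabilities
$$v_{mi}=P(B_{mi}),\qquad u_{ji}=P(D_{ji}),\qquad w_i=u_{i,k+1}$$
are evaluated at $\theta^*$. Note that
$$0<u_{ik}\,P(X_{k+1}>c-\theta_k^*)\le w_i\le u_{ik}.\tag{3}$$

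For ordered levels in $[0,c]$, the number of seats left for classes $i,\ldots,1$ is
$$c_i=\max\{\theta_i,\,c_{i+1}-X_{i+1}\}=S_i-\min_{l\ge i}W_l,\qquad c_{k+1}=c.$$
Revenue is $f_1(r_{k+1}c+\sum_{m=1}^kq_mc_m-c_0)$, and $R(\theta)$ denotes its mean. Its derivative in $\theta_i$ is almost surely
$$f_1\mathbf 1(D_{i,k+1})(M_i-r_{i+1}),\qquad M_i=\sum_{m=1}^ir_m\mathbf 1(\mathcal E_{mi})=r_{i+1}+\sum_{m=1}^iq_m\mathbf 1(B_{mi})-\mathbf 1(B_{0i}).\tag{4}$$
Here $M_i$ is the relative fare earned by the last of the $\theta_i$ protected seats. That seat is still unsold when class $m$ opens with probability $v_{mi}$, and it flies empty with probability $v_{0i}$.

## 2. Four Methods

Each method reports levels $\hat\theta$ after flights $X^1,\ldots,X^n$.

**Forecasting and optimization (FO).** Let $\hat P$ be the product of the empirical distributions of the class demands. Solve (1) under $\hat P$ to within $1/n$. This is possible because the atoms of each $S_i$ have mass at most $1/n$.

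**Fill events (FE).** With $H_i=\mathbf 1(A_i)-r_{i+1}$ and $\gamma_t=t^{-2/3}$, iterate
$$\theta^{t+1}=\text{the projection of }\theta^t+\gamma_tH(\theta^t,X^t)\text{ onto }[0,c]^k,\tag{5}$$
and report the average of $\theta^1,\ldots,\theta^n$. This is the van Ryzin–McGill algorithm with the averaging of Polyak and Juditsky (1992). As in the original, unordered levels are operated through their running maxima, which leaves the fill events unchanged.

**Marginal values (MV).** Do the same with $H_i=M_i-r_{i+1}$.

**Sample average approximation (SAA).** Choose the ordered levels in $[0,c]^k$ that maximize total revenue on $X^1,\ldots,X^n$.

Write $e=\theta-\theta^*$, $d_i(\theta)=P(A_i)-r_{i+1}$, and $\mu_i(\theta)=EM_i-r_{i+1}$. Let $T(\theta)$ be the unit lower triangular matrix with $T_{i,m-1}=-P(\mathcal E_{mi})$ for $2\le m\le i$. At $\theta^*$, let $Z$ be $T$ times the vector $(\mathbf 1(A_i)-r_{i+1})_i$.

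**LEMMA 1.** *Under A1 and A2:*

(a) *$d=\nabla d(\theta^*)e+O(|e|^2)$, $\ T(\theta^*)\nabla d(\theta^*)=-\operatorname{diag}(g)$, and $\mu=Td=-\operatorname{diag}(g)e+O(|e|^2)$.*

(b) *$R(\theta^*)-R(\theta)=\frac12f_1\sum_iw_ig_ie_i^2+o(|e|^2)$.*

(c) *At $\theta^*$, $Z_i=v_{0i}-v_{\tau i}\mathbf 1(\tau\le i)$, and $E[Z_i\mid X_j]=E[M_i\mid X_j]-r_{i+1}$ for every $j$.*

(d) *At $\theta^*$, $r_{i+1}^2v_{0i}\le\operatorname{Var}M_i\le r_{i+1}v_{0i}$ and $\operatorname{Var}Z_i\le r_{i+1}v_{0i}$.*

**PROOF.** We use the ladder decomposition of a random walk (Feller 1971, Ch. XII). Splitting at the last index $m-1<i$ with $W_{m-1}<W_i$ gives, for every $\theta$ and $0\le j<i$,
$$\mathbf 1(D_{ji})=\sum_{m=j+1}^i\mathbf 1(D_{j,m-1})\mathbf 1(\mathcal E_{mi}).\tag{6}$$
The two factors of each term depend on disjoint sets of classes. Taking expectations with $j=0$ gives $\mu=Td$.

For $j\le i$ we have $\partial_jd_i=-g_j(\theta)u_{ji}(\theta)$, where $g_j(\theta)$ is the density at $\theta_j$ of $S_j$ on $A_{j-1}$. This density is log-concave in $\theta$ and positive near $\theta^*$, so it is Lipschitz there. The probabilities $u_{ji}(\theta)$ and $v_{mi}(\theta)$, $i\le k$, are Lipschitz everywhere because the $p_j$ are bounded. Taking expectations in (6) with $j\ge1$ shows that $T\nabla d$ has no off-diagonal entries. This proves (a). Part (b) follows from (a), since (4) gives $\partial_iR=f_1w_i(\theta)\mu_i(\theta)$.

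For (c), we have $Z_i=\mathbf 1(A_i)-\sum_{m\le i}P(\mathcal E_{mi})\mathbf 1(A_{m-1})$ with $P(\mathcal E_{mi})=v_{mi}-v_{m-1,i}$. The sum telescopes to the stated formula. Also, by (6),
$$Z_i-(M_i-r_{i+1})=\sum_{m\le i}\big(\mathbf 1(A_{m-1})-r_m\big)\big(\mathbf 1(\mathcal E_{mi})-P(\mathcal E_{mi})\big).$$
Each term is a product of centered functions of disjoint sets of classes, so it has mean zero given any single $X_j$.

For (d), the centered variable $M_i-r_{i+1}$ equals $-r_{i+1}$ with probability $v_{0i}$ and otherwise lies in $[0,1-r_{i+1}]$. Its variance therefore lies between $r_{i+1}^2v_{0i}$ and $r_{i+1}^2v_{0i}+(1-r_{i+1})r_{i+1}v_{0i}$. The same argument applies to $-Z_i$ with $r_{i+1}$ and $v_{0i}$ interchanged. □

**PROPOSITION 1.** *Under A1 and A2, $\sqrt n(\hat\theta-\theta^*)$ converges to a centered normal vector for each method. The variance of coordinate $i$ is*
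$$V_i^{\rm FO}=\frac1{g_i^2}\sum_{j\le i}\operatorname{Var}E[M_i\mid X_j],\qquad V_i^{\rm FE}=\frac1{g_i^2}\Big(\sum_{m=1}^iq_mv_{mi}^2-v_{0i}^2\Big),$$
$$V_i^{\rm MV}=\frac{\operatorname{Var}M_i}{g_i^2},\qquad V_i^{\rm SAA}=\frac{V_i^{\rm MV}}{w_i}.$$

**PROOF.** Constants in this proof may depend on the instance.

*FE and MV.* Let $h=EH$, which is $d$ or $\mu$. In both cases $h_i$ is Lipschitz and depends only on $\theta_1,\ldots,\theta_i$. It equals $q_i-\tilde\phi_i(\theta_i)$ when the earlier levels are optimal. Hence $2e_ih_i\le-\delta e_i^2+C\sum_{j<i}e_j^2$ on $[0,c]^k$ for some $\delta>0$, and
$$E(e_i^{t+1})^2\le(1-\delta\gamma_t)E(e_i^t)^2+C\gamma_t\sum_{j<i}E(e_j^t)^2+\gamma_t^2 .$$
Induction on $i$ and $t$ gives $E|e^t|^2=O(\gamma_t)$.

The projection in (5) thus acts with probability $O(\gamma_t)$, and summation by parts gives
$$\sum_{t\le n}H(\theta^t,X^t)=\sum_{t\le n}\frac{e^{t+1}-e^t}{\gamma_t}+O_P(n^{1/3})=O_P(n^{1/3}).$$
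By Lemma 1(a), $\sum_th(\theta^t)=\nabla h(\theta^*)\sum_te^t+O_P(n^{1/3})$. The martingale $\sum_t[H(\theta^t,X^t)-h(\theta^t)-H(\theta^*,X^t)]$ is $o_P(\sqrt n)$, because $E|H(\theta,X)-H(\theta^*,X)|^2\le C|e|$. So, up to $o_P(n^{-1/2})$, the error $\hat\theta-\theta^*$ is the sample mean of $-\nabla h(\theta^*)^{-1}H(\theta^*,X)$. Coordinate $i$ of this vector is $Z_i/g_i$ for FE and $(M_i-r_{i+1})/g_i$ for MV.

*FO.* Replace the true marginals $P_j$ by the empirical ones $\hat P_j$ one at a time. This gives
$$(\hat P-P)(A_i(\hat\theta))=\sum_j(\hat P_j-P_j)h_{jn},$$
where each $h_{jn}$ is a random nondecreasing function with values in $[0,1]$. Each term is bounded by a Kolmogorov distance, so $d(\hat\theta)=O_P(n^{-1/2})$. Induction on $i$ gives $\hat\theta-\theta^*=O_P(n^{-1/2})$.

Consequently $h_{jn}$ converges in probability, in $L^2(P_j)$, to $P(A_i(\theta^*)\mid X_j=\cdot)$. Bounded monotone functions form a Donsker class, so replacing $h_{jn}$ by its limit changes the term by $o_P(n^{-1/2})$ (van der Vaart 1998, Example 19.11 and Lemma 19.24). By Lemma 1(a), $\hat\theta_i-\theta_i^*$ is then asymptotically the sample mean of $\sum_jE[Z_i\mid X_j]/g_i$. Now apply Lemma 1(c).

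*SAA.* In the dynamic program of Brumelle and McGill (1993), the value of seats left to classes $i,\ldots,1$ is concave. Its slope near $\theta_i^*$ is $f_1(r_i-\tilde\phi_i)$, which crosses $f_{i+1}$ strictly, so the optimal choice of $c_i$ is unique. If $i$ is the largest index with $\theta_i\ne\theta_i^*$, then $\theta$ departs from that choice with probability at least $w_i>0$. Thus $\theta^*$ is the only maximizer of $R$, and SAA is consistent.

Revenue is Lipschitz in $\theta$ and almost surely differentiable at $\theta^*$, and $R$ has a nonsingular Hessian there. Under these conditions the error is asymptotically minus the inverse Hessian times the sample mean of the gradient (van der Vaart 1998, Theorem 5.23). By (4) and independence, coordinate $i$ of the gradient has variance $f_1^2w_i\operatorname{Var}M_i$. Lemma 1(b) completes the proof. □

By Lemma 1(b), $n(R(\theta^*)-R(\hat\theta))$ has a limiting distribution with mean
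$$L=\tfrac12f_1\sum_{i=1}^kw_ig_iV_i .\tag{7}$$
We call $L$ the *loss constant*. A ratio of loss constants is the asymptotic ratio of the numbers of flights needed for equal loss.

## 3. Efficiency Proof

We now assume, for some $\kappa\ge1$ and $\sigma>0$:

A3) *For $j\le k$, $\ \sigma^2\le\operatorname{Var}X_j\le\kappa\sigma^2$ and $1/(\kappa k)\le q_j\le\kappa/k$. Also, $r_{k+1}\ge1/\kappa$ and $P(X_{k+1}>c-\theta_k^*)\ge1/\kappa$.*

From here on, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$, and $k$ exceeds a threshold depending only on $\kappa$. In the proofs we choose units so that $\sigma=1$. Put $K=12\kappa$ and $\epsilon=1/(2\kappa^2)$.

Equation (1) is an inverse first-passage problem: it prescribes the distribution of $\tau$ and defines the boundary $\theta^*$ implicitly. (See Ekström and Janson 2016 for the Brownian version.) We must estimate $v_{mi}$ without knowing that this boundary is regular. We therefore express densities as functions of quantiles, where the boundary is fixed by the fares. The *profile* of a distribution function $F$ is $I_F=F'\circ F^{-1}$. We use two known facts.

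(F1) *Let $X$ have a log-concave density and variance $s^2$. Its profile is concave and satisfies $\min\{u,1-u\}/(\sqrt3s)\le I(u)\le1/s$. For Lipschitz $\psi$, the Poincaré inequality $\operatorname{Var}\psi(X)\le12s^2E\psi'(X)^2$ holds* (Bobkov 1999; Lovász and Vempala 2007).

(F2) *For bounded nondecreasing $F$ and $G$, write $F\succ G$ if no function $F-G(\cdot+a)$ is positive at one point and negative at a later point. This relation is preserved by convolution with a log-concave density* (Karlin 1968, Ch. 5; Lewis and Thompson 1981).

If $F\succ G$ and $F(x)=G(y)$, then $F'(x)\ge G'(y)$ whenever both derivatives exist. For distribution functions with densities that are positive and continuous inside an interval of support, $F\succ G$ is equivalent to $I_F\ge I_G$. This is the dispersive order.

Let $F_m=\phi_m/r_{m+1}$, and let $I_m$ be its profile. The first two lemmas bound it from below and above.

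**LEMMA 2.** *Let $\alpha=(4K\kappa k)^{-1/2}$. For $1\le m\le k$, we have $I_m(u)\ge2\alpha(\sqrt u-u)$ and $g_m\gtrsim1/k$.*

**PROOF.** Let $\psi(x)=(1-e^{-\alpha x})^+$. The distribution function $\psi^2$ has profile $2\alpha(\sqrt u-u)$, and $F_0\succ\psi^2$. Suppose $F_{m-1}\succ\psi^2$. Then $\tilde\phi_m/r_m\succ\psi^2*p_m$ by (F2).

Put $\beta=q_m/r_m$ and fix $t\in[0,1)$. Choose $y$ so that $\Psi=\psi(y-X_m)$ satisfies $E\Psi^2=\beta+(1-\beta)t^2$, and let $s=E\Psi$. Above $\theta_m^*$ we have $\tilde\phi_m/r_m=\beta+(1-\beta)F_m$, so comparing slopes gives
$$(1-\beta)I_m(t^2)\ge2\alpha(s-E\Psi^2).\tag{8}$$

Since $|\psi'|\le\alpha(1-\psi)$ and $K\alpha^2\le\beta/4$, the Poincaré inequality gives $\operatorname{Var}\Psi\le\frac\beta4(\operatorname{Var}\Psi+(1-s)^2)$. Hence
$$E\Psi^2\le s^2+\tfrac\beta3(1-s)^2.\tag{9}$$
The right side of (9) is convex in $s$, and it is smaller than $E\Psi^2$ at $s=0$. It is also smaller at $s^*=\beta+(1-\beta)t$, because $E\Psi^2-s^{*2}=\beta(1-\beta)(1-t)^2$ and $1-s^*=(1-\beta)(1-t)$. Therefore $s>s^*$, and (8) gives $I_m(t^2)\ge2\alpha(t-t^2)$. This completes the induction.

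At $t=0$, (9) gives $s^2\ge2\beta/3$. Since $\beta\asymp1/k$, (8) yields $g_m/r_m\ge2\alpha(\sqrt{2\beta/3}-\beta)\gtrsim1/k$. □

**LEMMA 3.** *Let $Q_m=1-r_{m+1}$. For $m\le k$:*

(a) *$\rho_m^2\lesssim\phi_m/m+1/m^2$ if $m\ge1$;*

(b) *$\rho_m\lesssim m^{-1/2}(Q_m+\phi_m)^{2/3}$ if $m\ge3$.*

**PROOF.** (a) Let $\Lambda=4(1+2K)$ and $\lambda_m=\Lambda/(m-1+\Lambda)$. We show by induction that
$$\rho_m^2\le4\lambda_m(\phi_m+K\lambda_m).$$
This holds for $m=1$ because $\rho_1\le1$.

For the inductive step, put $\lambda=\lambda_{m-1}$ and $\psi=(K+\phi_{m-1}/\lambda)^{1/2}$. The hypothesis says that $0\le\psi'\le1$. Evaluate $\psi$ and $\psi'$ at $U=y-X_m$, and let $\delta=E(1-\psi')$. Since $\psi\ge\sqrt K$,
$$(E\psi\psi')^2\le(E\psi-\sqrt K\delta)^2\le(E\psi)^2-K\delta.$$
By the Poincaré inequality,
$$1\le\operatorname{Var}U\le2\operatorname{Var}\psi+2\operatorname{Var}(U-\psi)\le2\operatorname{Var}\psi+2K\delta.$$
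Together these give $(E\psi\psi')^2\le E\psi^2-\frac12$.

For $y\ge\theta_m^*$, (2) gives $\rho_m(y)=2\lambda E\psi\psi'$ and $\lambda E\psi^2=K\lambda+\phi_m(y)+q_m$. Also $q_m\le\lambda/4$ once $k\ge\Lambda$. Thus
$$\rho_m^2\le4(\lambda\phi_m+K\lambda^2-\lambda^2/4).$$
Replacing $\lambda$ by $\lambda_m$ lowers $\lambda\phi_m+K\lambda^2$ by at most $(1+2K)(\lambda-\lambda_m)\le\lambda^2/4$. This completes the induction.

(b) If $F\succ G$, then $F\succ\max\{G,Q\}$ for any constant $Q$. Now $Q_m+\phi_m=\max\{Q_m,\,Q_{m-1}+\tilde\phi_m\}$. So (F2) and induction give $F_{S_m}\succ Q_m+\phi_m$, where $F_{S_m}$ is the distribution function of $S_m$. Hence $\rho_m\le I_{S_m}(Q_m+\phi_m)$.

Split $S_m$ into three sums, each with density at most $1/\ell$, where $\ell=\lfloor m/3\rfloor^{1/2}$. By (F2), replacing these sums one at a time by uniform variables on $[0,\ell]$ can only raise the profile. The sum of three such uniform variables has profile at most $3u^{2/3}/\ell$. □

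We next follow the last protected seat. Fix $i$ and abbreviate $B_m=B_{mi}$ and $v_m=v_{mi}$. Let $Y_m=\theta_i^*-(S_i-S_m)$, so that $B_m=\{Y_l\ge\theta_l^*,\ m\le l\le i\}$. Define
$$\xi_m=\rho_m(Y_m)\mathbf 1(B_m),\qquad a_m=E[\phi_m(Y_m);B_m].$$
Both $\phi_m$ and $\rho_m$ vanish below $\theta_m^*$. By (2), the sequence $\xi_i=g_i,\xi_{i-1},\ldots,\xi_1$ is therefore a martingale as $X_i,X_{i-1},\ldots$ are revealed, and
$$a_i=0,\qquad a_{m-1}=E[\tilde\phi_m(Y_m);B_m]=a_m+q_mv_m,\qquad a_0=v_0.\tag{10}$$

**LEMMA 4.** *For $1\le m\le i\le k$,*
$$v_m\lesssim\frac{g_ik}{\sqrt{i-m+1}},\qquad a_{m-1}\lesssim g_i\sqrt{i-m+1}.\tag{11}$$
*If $i\ge\epsilon k$, then $g_i\asymp1/k$, $\ v_0\asymp k^{-1/2}$, and $v_m\asymp(i-m+1)^{-1/2}$ for $i/2\le m\le i$.*

**PROOF.** *Step 1: the density is steep where it is small.* Let $b_0=\alpha/(4\kappa)$ and
$$\mathcal R_l=\{y\ge\theta_l^*:\ F_l(y)\le1/4,\ \rho_l(y)\le b_0\}.$$
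Take $y\in\mathcal R_l$, and put $u=F_l(y)$ and $z=I_l(u)\le\alpha/4$. Lemma 2 gives $I_l(x)\ge\alpha\sqrt x$ for $x\le1/4$. So $u'=4z^2/\alpha^2$ satisfies $u<u'\le1/4$ and $I_l(u')\ge2z$. By concavity, the right derivative of $I_l$ at $u$ is at least $z/u'=\alpha^2/(4z)$, and $I_l$ increases on $[0,u]$.

Thus $\mathcal R_l$ is either empty or an interval starting at $\theta_l^*$. On it,
$$\rho_l\ge g_l\gtrsim1/k,\qquad \rho_l'=r_{l+1}I_lI_l'\ge\alpha^2/(4\kappa)\gtrsim1/k.\tag{12}$$

*Step 2: the martingale moves when it is small.* Let $N=i-m\ge1$ and $b=\frac12b_0\sqrt{N/k}\asymp\sqrt N/k$. For $m<l\le i$, define
$$G_l=B_l\cap\{\xi_l\le b,\ \tilde\phi_l(Y_l)\le r_l/8\}.$$
On $G_l$ we have $Y_l\in\mathcal R_l$, so $\xi_l\ge g_l$. Choose $\Delta\asymp1/k$ no larger than any of $b$, $\min_lg_l/2$ and $\alpha^2/(32\kappa)$.

Condition on $X_{l+1},\ldots,X_i$, and suppose $G_l$ holds. If $|\xi_{l-1}-\xi_l|\le\Delta$, then $0<\rho_{l-1}(Y_{l-1})\le b_0$, and one of two things happens.

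- $F_{l-1}(Y_{l-1})>1/4$. This has probability at most $1/2$ by Markov's inequality, since the conditional mean is $\tilde\phi_l(Y_l)/r_l$.
- $Y_{l-1}\in\mathcal R_{l-1}$. By (12), $Y_{l-1}$ then lies in a fixed interval of length at most $1/4$. This has probability at most $1/4$, since $p_l\le1$.

So, on $G_l$, the martingale moves by more than $\Delta$ with conditional probability at least $1/4$.

*Step 3: upper bounds.* Let $\Theta(x)=b(1-e^{-x/b})$. This function is concave, with $\Theta''\le-e^{-2}/b$ on $[0,2b]$. By Step 2,
$$E\Theta(\xi_l)-E\Theta(\xi_{l-1})\gtrsim P(G_l)\Delta^2/b.$$
Summing, and using $0\le\Theta(x)\le x$, gives $\sum_lP(G_l)\lesssim g_ik\sqrt N$. By Markov's inequality and (10),
$$v_m\le v_l\le P(G_l)+g_i/b+8\kappa a_m.$$
Averaging over $l$ gives
$$v_m\lesssim g_ik(i-m+1)^{-1/2}+a_m .$$
This also holds for $m=i$, by Lemma 2. Substitution in (10) gives $a_{m-1}\le(1+C/k)a_m+Cg_i(i-m+1)^{-1/2}$. Iterating proves the second bound in (11), and the first then follows.

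*Step 4: lower bounds.* Let $i\ge\epsilon k$ and $m\ge i/2$. By the Cauchy–Schwarz inequality, Lemma 3(a), (10) and (11),
$$g_i^2\le v_mE\xi_m^2\lesssim\frac{v_m}k\Big(a_m+\frac{v_m}k\Big)\lesssim\frac{v_ma_{m-1}}k\lesssim\frac{v_mg_i\sqrt{i-m+1}}k .$$
So $v_m\asymp g_ik(i-m+1)^{-1/2}$. Since $v_i=1$, this gives $g_i\asymp1/k$. Finally, $v_0=\sum_mq_mv_m\asymp k^{-1/2}$. □

**LEMMA 5.** *$V_i^{\rm FO}\lesssim k$ for $i\ge k^{2/3}$, and $V_i^{\rm FO}\gtrsim k$ for $i\ge\epsilon k$.*

**PROOF.** By (2) and (4), $M_i-r_{i+1}$ is the telescoping sum over $1\le j\le i$ of the martingale differences
$$\Delta_j=\mathbf 1(B_j)\big[\tilde\phi_j(Y_j)-\phi_{j-1}(Y_j-X_j)\big].$$
Let $\chi_j(x)=E[\Delta_j\mid X_j=x]$. The other differences have mean zero given $X_j$, so $g_i^2V_i^{\rm FO}=\sum_jE\chi_j(X_j)^2$. Since $B_j$ is independent of $X_j$, the Cauchy–Schwarz inequality gives $E\chi_j^2\le v_jE\Delta_j^2$.

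By (11) and Lemma 1(d), the terms $j\le i/2$ total at most
$$\max_{j\le i/2}v_j\cdot\operatorname{Var}M_i\lesssim\frac{g_ik}{\sqrt i}\cdot g_i\sqrt i=g_i^2k.$$
For $j>i/2$, the Poincaré inequality gives $E\Delta_j^2\le KE\xi_{j-1}^2$. By Lemma 3(a) and (11),
$$v_jE\xi_{j-1}^2\lesssim\frac{v_ja_{j-1}}i+\frac{v_j^2}{i^2}\lesssim g_i^2\Big(\frac ki+\frac{k^2}{i^2(i-j+1)}\Big).\tag{13}$$
Thus $V_i^{\rm FO}\lesssim k+k^2i^{-2}\log k$, which proves the upper bound.

Now let $i\ge\epsilon k$ and $j>i/2$. The derivative $\chi_j'(x)=E[\rho_{j-1}(Y_j-x);B_j]$ is nonnegative. It satisfies $E\chi_j'(X_j)=g_i$ and, by (13), $E\chi_j'(X_j)^2\le v_jE\xi_{j-1}^2\lesssim g_i^2$. So for a small $\eta=\eta(\kappa)$, values of $X_j$ between its $\eta$ and $1-\eta$ quantiles contribute at least $g_i/2$ to $E\chi_j'(X_j)$. Since $p_j\le1$, the function $\chi_j$ rises by at least $g_i/2$ between these quantiles. Hence $E\chi_j^2\ge\eta^2g_i^2/4$, and summing over $j$ gives the lower bound. □

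We can now prove the main result.

**THEOREM 1.** *Suppose A1–A3 hold and $k\ge k_0(\kappa)$. Then, for $k/2\le i\le k$,*
$$V_i^{\rm FO}\asymp\sigma^2k,\qquad V_i^{\rm FE}\asymp\sigma^2k\log k,\qquad V_i^{\rm MV}\asymp\sigma^2k^{3/2}.\tag{14}$$
*The loss constants satisfy*
$$L^{\rm FO}\asymp f_1\sigma\sqrt k,\qquad L^{\rm FE}\asymp f_1\sigma\sqrt k\,\log k,\qquad L^{\rm MV}\asymp f_1\sigma k,\qquad L^{\rm SAA}\asymp f_1\sigma k^{3/2}.$$
*All implied constants depend only on $\kappa$.*

**PROOF.** Let $i\ge\epsilon k$. Lemma 4 gives $\sum_mq_mv_{mi}^2\asymp(\log k)/k$, $\ v_{0i}\asymp k^{-1/2}$ and $g_i\asymp1/k$. With Proposition 1 and Lemmas 1(d) and 5, this proves (14) for all such $i$.

For every $i$, Lemma 1 and (11) also give
$$V_i^{\rm FO}\le V_i^{\rm FE}\lesssim k\log k,\qquad \max\{V_i^{\rm FE},V_i^{\rm MV}\}\le v_{0i}/g_i^2.\tag{15}$$

*SAA.* Here $L=\frac12f_1\sum_i\operatorname{Var}M_i/g_i$. Each term is of order $v_{0i}/g_i$. This is $\lesssim\sqrt k$ for all $i$ and $\gtrsim\sqrt k$ for $i\ge\epsilon k$.

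*Lower bounds for the other methods.* Let $\pi_i=v_{0i}u_{ik}$. This is the probability that $i$ is the last minimizer of $W_0,\ldots,W_k$. That minimizer is $0$ exactly on $A_k$, and it can lie in $[1,l]$ only if $A_l$ fails. Hence
$$\sum_{i=1}^k\pi_i=Q_k\ge1/\kappa,\qquad \sum_{i=1}^l\pi_i\le Q_l\le\kappa l/k.\tag{16}$$
So the indices $i>\epsilon k$ carry mass at least $1/(2\kappa)$. For these indices, (3) and Lemma 4 give $w_ig_i\asymp\pi_i/\sqrt k$. The three lower bounds now follow from (7) and (14).

*Upper bounds.* By (3), (15) and Lemma 2, each of the three methods has $w_ig_iV_i\le\pi_i/g_i\lesssim k\pi_i$. Summing gives $L^{\rm MV}\lesssim f_1k$. By (16), it also shows that the terms $i\le3$ contribute $O(f_1)$ to $L^{\rm FO}$ and $L^{\rm FE}$.

For the remaining terms, take $3\le m<k$ and $l=\min\{2m,k\}$. Let $U=\max_{m<j\le l}\{\theta_j^*-(S_j-S_m)\}$. If $\theta_{m+1},\ldots,\theta_l$ are all raised by $s$, then $P(A_l)=r_{m+1}-E\phi_m(U+s)$. Evaluating and differentiating at $s=0$ gives
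$$E[Q_m+\phi_m(U)]=Q_l,\qquad \sum_{m<i\le l}g_iu_{il}=E\rho_m(U).$$
By Lemma 3(b) and Jensen's inequality, the last quantity is
$$\lesssim m^{-1/2}Q_l^{2/3}\lesssim k^{-1/2}(m/k)^{1/6}.$$
Since $w_i\le u_{il}$, summing over $m=3,6,12,\ldots$ gives
$$\sum_{3<i\le x}w_ig_i\lesssim k^{-1/2}(x/k)^{1/6},\qquad x\le k.\tag{17}$$

With (15), this gives $L^{\rm FE}\lesssim f_1\sqrt k\log k$. For FO, (15) and (17) show that the terms $3<i\le k^{2/3}$ contribute $\lesssim f_1k^{1/2-1/18}\log k$. By Lemma 5 and (17), the other terms contribute $\lesssim f_1\sqrt k$. □

Lemma 4 explains the ranking. The last protected seat remains unsold through $\ell$ classes with probability of order $\ell^{-1/2}$. The marginal-value variance is governed by the sum of these probabilities, which is of order $\sqrt k$. The fill-event variance is governed by the sum of their squares, which is harmonic.

A3 places no restriction on mean demands and requires no smoothness across classes. Its last condition holds whenever the cheapest class is likely to reach its booking limit. Some comparisons survive without A3: Lemma 1 gives $V_i^{\rm FO}\le V_i^{\rm FE}\le(f_1/f_{i+1})V_i^{\rm MV}$ under A1 and A2 alone.

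## 4. Modifications to the Basic Comparison

The logarithm might be a defect of the recursion (5), or it might reflect the forecaster's access to uncensored demand. We rule out both explanations in a model where only the mean demands are unknown.

Let class $j\le k$ have demand $X_j+\delta_j$, where the densities $p_j$ are known and $\delta\in(0,\delta_0)^k$ is not. The optimal levels are $\theta^*+\vartheta$, where $\vartheta_i=\delta_1+\cdots+\delta_i$, and $V_i^{\rm FE}$ does not depend on $\delta$. We take $\delta_0$ small enough that A2 continues to hold. If A3 holds at $\delta=0$, it then holds for every $\delta$.

### 4.1. Other Fill-Event Rules

A *fill-event rule* chooses each operating vector $\theta^t$, and finally $\hat\theta$, from past values of $\tau$ and independent randomization. It *settles* if, for every $\delta$ and every $\eta>0$,
$$\frac1n\sum_{t\le n}P(|\theta^t-\theta^*-\vartheta|>\eta)\to0 .$$
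Such a rule may experiment freely on a vanishing fraction of flights.

**THEOREM 2.** *Suppose A1 and A2 hold, and each $p_j$, $j\le k$, is absolutely continuous on $\mathbb R$ with $\int p_j'^2/p_j<\infty$. Draw $\delta$ from any smooth, compactly supported density on $(0,\delta_0)^k$ with finite Fisher information. Then every fill-event rule that settles satisfies*
$$\liminf_{n\to\infty}\,nE(\hat\theta_i-\theta_i^*-\vartheta_i)^2\ge V_i^{\rm FE},\qquad i=1,\ldots,k.$$

**PROOF.** Let $P_m(\theta)=P(\tau=m)$ when $\delta=0$. Under a shift, this probability becomes $P_m(\theta-\vartheta)$. So one flight carries Fisher information $\mathcal I(\theta-\vartheta)$ about $\vartheta$, where
$$\mathcal I=\sum_{m:P_m>0}\nabla P_m\nabla P_m^\top/P_m .$$

We have $\nabla P_m=E[\zeta\,\mathbf 1(\tau=m)]$, where $\zeta$ is a fixed vector of linear combinations of the scores $p_j'(X_j)/p_j(X_j)$. Hence $\mathcal I\preceq E\zeta\zeta^\top$ everywhere. Also, $\mathcal I$ is continuous at $\theta^*$, where every $P_m$ is positive.

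The probabilities $P(A_i)$ are mean parameters of the multinomial variable $\tau$. Therefore $\mathcal I(\theta^*)=\nabla d^\top\Sigma^{-1}\nabla d$, where $\Sigma$ is the covariance matrix of the fill indicators. Its inverse is the limiting covariance matrix of FE found in Proposition 1.

The scores of successive flights are martingale differences. So the total information, averaged over the prior, is $\sum_tE\mathcal I(\theta^t-\vartheta)$. For a rule that settles, this equals $n\mathcal I(\theta^*)+o(n)$. The van Trees inequality (Gill and Levit 1995) bounds the mean squared error matrix below by the inverse of the sum of this matrix and the information of the prior. The latter does not depend on $n$, and the result follows. □

### 4.2. Censored Sales

**PROPOSITION 2.** *Suppose A1–A3 hold, $k\ge k_0(\kappa)$, and $\delta_0$ is sufficiently small. In the model with unknown means, an airline that operates the FE iterates can compute from its censored sales an estimate with loss constant $\lesssim f_1\sigma\sqrt k$.*

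**PROOF.** Let $o_j=c_j-\theta_{j-1}$ be the number of seats offered to class $j$. We first show that, at the optimal levels, class $j\le k$ is uncensored with probability at least $4\eta$ for some $\eta=\eta(\kappa)>0$.

- For $j\le k/2$, the class is uncensored when $j\le\tau\le k$, since then $W_{j-1}\ge0\ge W_\tau$. This has probability $r_j-r_{k+1}\ge1/(2\kappa)$.
- For $j>k/2$, the class is uncensored on $B_{j-1,j}$. This has probability $\gtrsim1$ by Lemma 4.

Let $x_j$ be the $2\eta$-quantile of $X_j$, and take $\delta_0\le\eta$. Then $z_j=P(X_j+\delta_j\le x_j)$ lies in $[\eta,2\eta]$, so $P(o_j>x_j)\ge2\eta$ at the optimal levels. The iterates converge in probability to those levels. Hence, with probability tending to one, every class has $o_j>x_j$ on at least $\eta n$ flights.

On such a flight, sales reveal whether demand was at most $x_j$. Let $\hat z_j$ be the frequency of that outcome on the first $\lfloor\eta n\rfloor$ such flights, and put $\hat\delta_j=x_j-F_{X_j}^{-1}(\hat z_j)$. Since $o_j$ is determined before class $j$ books, the selected indicators are independent, both within and across classes.

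By (F1), the profile of $X_j$ at $z_j$ is $\gtrsim1$. So the variables $\sqrt n(\hat\delta_j-\delta_j)$ are asymptotically independent and normal, with variances $\lesssim1$. The estimate $\hat\theta_i=\theta_i^*+\sum_{j\le i}\hat\delta_j$ therefore has $V_i\lesssim i$. Now apply (7) and (17), using $g_i\le1$ for $i\le3$. □

## 5. A Numerical Example

The formulas of Proposition 1 can be evaluated by hand in small cases. Take three classes, with $X_1$ and $X_2$ standard exponential and $X_3$ always exceeding capacity. Let $r_2=1/2$ and $r_3=1/e$. Then $\theta^*=(\ln2,\,1+\ln2)$, $g=(1/2,\,1/(2e))$, $w=(1/e,\,1)$, and $v_{12}=1-1/e$.

| | FO | FE | MV | SAA |
|---|---|---|---|---|
| $V_1$ | 1.00 | 1.00 | 1.00 | 2.72 |
| $V_2$ | 2.31 | 3.87 | 4.15 | 4.15 |
| $L/f_1$ | 0.304 | 0.448 | 0.474 | 0.632 |

The ranking of Theorem 1 already appears here, although the gaps are small.

## 6. Conclusions

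Under A1–A3, reducing each flight to one fill index multiplies the asymptotic data requirement by a factor of order $\log k$. Using the same flights through marginal seat values or sample revenues multiplies it by a power of $k$. Under the conditions of Theorem 2, the averaged van Ryzin–McGill algorithm already has the smallest asymptotic variance that a settling fill-event rule can attain.

Our results let the number of flights grow first, and they concern the reported levels rather than the revenue lost while learning. We have not determined how large $n$ must be, relative to $k$, for the ranking to take effect. We also do not know whether a rule that experiments on a fixed fraction of flights can remove the logarithm, or whether log-concavity can be dropped.
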